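# Minimum Congestion Routing of Unsplittable Flows in Clos Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a three-stage Clos network, unsplittable flows whose demands respect the unit capacity of the server links can always be routed with congestion at most $9/5$. Large data centers, however, have five or more stages. Routing them recursively lets the imbalance of one stage pass to the next, and the best bound we know of for $2k+1$ stages is $O(\log k)$. Must congestion grow with depth?

We show that, in the offline setting, it stays bounded. First, if every switch radix exceeds a large absolute constant, then a polynomial-time algorithm attains congestion at most $21/11<2$ for any number of stages. Second, with no assumption on the radices, a simpler algorithm attains congestion at most $4$. The two algorithms also approximate the minimum congestion by factors of $21/11$ and $4$, respectively. Last, we show that the recursive Melen–Turner algorithm can reach congestion above $\ln k$ when the radices are equal and exceed $k$, even though the minimum congestion is $1$.

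## 1 Introduction

A Clos network can carry any traffic that its server links admit, provided that each flow is divided evenly among its paths. When each flow must follow one path, some internal links may be asked to carry more than their capacity. The *congestion* of a routing is the largest ratio of demand to capacity on such a link.

Ferreira, Atre, Sherry, Dinitz, and Sobrinho [FAS+25] studied this loss in networks with three stages. They proved that congestion $3/2$ is sometimes unavoidable and that $9/5$ is always attainable, improving on the bound of $2$ given by earlier algorithms.

With switches of a given radix, a three-stage network connects a limited number of servers. It is enlarged by replacing each middle switch with another Clos network, which gives five stages, then seven, and so on. We ask what this does to unsplittable flows.

**(Q1) Is the worst-case congestion bounded independently of the number of stages?**

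**(Q2) Can it be kept below 2 for every number of stages?**

For unit demands, depth is harmless. A link-disjoint routing of the outer stage hands each inner network another instance of the same kind. For general demands, this induction breaks. After the outer stage, an inner network may receive more than one unit at many neighboring ports, so the three-stage theorem no longer applies to it. Melen and Turner [MT89] analyzed such a recursion and obtained congestion $O(\log k)$ for $2k+1$ stages of equal radix.

We answer Q1 affirmatively for all radices, and Q2 affirmatively for sufficiently large radices.

## 2 Summary of Results

All results concern the offline setting, with a total demand of at most $1$ at each server. We write $OPT$ for the minimum congestion. All algorithms are deterministic.

**Main Result - Large Radices: Congestion Below 2.**

**Theorem 2.1.** *There is an absolute constant $n_0$ such that, in Clos networks with any number of stages and all radices at least $n_0$, a routing with congestion at most $\frac{21}{11}\min\{OPT,1\}$ can be found in polynomial time.*

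The algorithm routes one stage at a time, but keeps all later stages balanced while doing so. A relative imbalance, however small, would compound with depth. We therefore give each flow exactly the same probability of entering each inner network, and then fix the random choices with only an additive error. Additive errors are divided by the radix at each later stage, so their sum converges. The constant $n_0$ is very large, and we have not tried to optimize it.

**Arbitrary Radices: Constant Congestion.** Let $\lambda$ be the minimum congestion for splittable flows, and let $d$ be the largest demand.

**Theorem 2.2.** *In every Clos network, a routing with congestion at most $\min\{2\lambda+2d,\ \lambda+64d\}$ can be found in polynomial time. In particular, its congestion is at most $4\min\{OPT,1\}$.*

This includes Beneš networks, in which all radices are $2$.

**Lower Bounds on Recursive Routing.** Large radices alone do not stop the classical recursion from accumulating congestion.

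**Theorem 2.3.** *In a Clos network with $2k+1$ stages and all radices equal to $n\ge k+1$, there is a set of flows with $OPT=1$ for which some execution of the recursive Melen–Turner algorithm has congestion at least $1+\frac12+\dots+\frac1{k+1}$.*

### 2.1 Roadmap

Section 3 gives the model and three rounding lemmas. Sections 4, 5, and 6 prove the three theorems. Section 7 covers earlier work and the origin of our techniques, and Section 8 lists open questions.

## 3 Problem Setting

### 3.1 Multistage Clos Networks

Fix *radices* $n_1,\dots,n_k\ge2$, and put $N_\ell=n_1\cdots n_\ell$. The source servers are arranged in nested *groups*. A group of level $0$ is a server, and a group of level $\ell$ consists of $n_\ell$ groups of level $\ell-1$. The number of groups of level $k$ is arbitrary. The destination servers are arranged in the same way.

A *prefix* of length $\ell$ is a word in $[n_1]\times\dots\times[n_\ell]$. For each group $G$ of level $\ell\in[k]$ and each prefix $\pi$ of length $\ell$, there is a unit-capacity link $(G,\pi)$. For each such $G$ and each prefix $\pi'$ of length $\ell-1$, a switch joins the $n_\ell$ links $(G',\pi')$ of the subgroups $G'$ of $G$ to the $n_\ell$ links $(G,\pi'c)$. For $\ell=1$, the former are the server links. A middle switch joins all links with a given prefix of length $k$.

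The network has $2k+1$ stages. For $k=1$ it is the network of [FAS+25].

### 3.2 Minimum Congestion Routing

A flow $f$ has a source, a destination, and a positive rational demand $\mathrm{dem}(f)$. It belongs to every group that contains one of its two servers. The flows of each server have total demand at most $1$.

A *routing* gives each flow a word of length $k$. The link $(G,\pi)$ carries the flows of $G$ whose words begin with $\pi$, and its congestion is their total demand. The congestion of the routing is the maximum over links of levels $1$ through $k$.

Splitting flows evenly shows that $\lambda$ equals the largest total demand of a level-1 group, divided by $n_1$. Hence a group of level $\ell$ has total demand at most $\lambda N_\ell$.

Let $d'$ be the largest number such that some level-1 group has $n_1+1$ flows of demand at least $d'$, or $0$ if no such group has that many flows. Among $n_1+1$ flows of a level-1 group, two share a server, and in every routing two share a link. Therefore

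$$L:=\max\{\lambda,\ d,\ 2d'\}\le\min\{OPT,1\}.$$

### 3.3 Rounding Lemmas

The next three lemmas are standard. A family of sets is *laminar* if any two members are nested or disjoint. The flow sets of the source groups form one laminar family, and those of the destination groups form another.

**Lemma 3.1** (see [NW87]). *Given two laminar families on a finite set and $\alpha\in[0,1]$, one can find in polynomial time a subset containing $\lfloor\alpha|A|\rfloor$ or $\lceil\alpha|A|\rceil$ elements of each member $A$. One can also find a partition into $n$ parts, each containing $\lfloor|A|/n\rfloor$ or $\lceil|A|/n\rceil$ elements of each member $A$.*

*Proof.* Send $\alpha$ units through each element, down the inclusion tree of the first family and up that of the second. Round this to an integral flow. For the partition, remove one part at a time, with $\alpha=1/n,1/(n-1),\dots,1$. ∎

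**Lemma 3.2** (see [BF81, KLR+87]). *Let $Z_1,Z_2,\dots$ be finitely many random vectors with explicitly given finite supports and $\|Z_j\|_1\le b$. One can find in polynomial time values $z_j$ in their supports such that $\|\sum_j z_j-\sum_j\mathbb E Z_j\|_\infty\le2b$.*

*Proof.* Start from $x_{j,z}=\Pr[Z_j=z]$, and suppose that $t>0$ variables are fractional. Watch a coordinate $i$ if the sum of $|z_i|$ over the fractional variables exceeds $2b$. Fewer than $t/2$ coordinates are watched, and at most $t/2$ indices $j$ have fractional variables.

We can therefore move the fractional variables until one becomes integral, preserving every sum $\sum_z x_{j,z}$ and every watched coordinate of $\sum x_{j,z}z$. Repeat. Once a coordinate is no longer watched, it changes by at most $2b$. ∎

Throughout, $O(\cdot)$ hides only absolute constants. A *coin* is a random variable with $O(1)$ values, and distinct coins are independent.

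**Lemma 3.3.** *Let $Y$ be a sum of vector-valued terms, each a function of $O(1)$ coins. Suppose that:*

- *the terms depending on any one coin always have total $\ell_1$-norm $O(1)$;*
- *the coins are labeled with $O(1)$ labels so that no term depends on two coins with the same label.*

*Then the coins can be fixed in polynomial time so that $\|Y-\mathbb EY\|_\infty=O(1)$.*

*Proof.* Fix the coins one label at a time. Averaged over the later labels, $Y$ is a constant plus a sum of vectors of norm $O(1)$, each depending on one coin of the current label. Apply Lemma 3.2. ∎

If each coin affects only $O(1)$ terms, a greedy coloring supplies the labels.

## 4 Large Radices: A New Routing Algorithm

We describe the algorithm in §4.1 and analyze it in §4.2.

### 4.1 Designing the Algorithm

The algorithm divides all demands by $L$ and chooses the letters of the words from left to right. When $\ell-1$ letters are fixed, the flows with a common prefix form a *stage instance*. They must be colored with $n=n_\ell$ colors, the possible next letters. In this instance, a group of level $\ell+i-1$ has *height* $i\ge1$. Groups of height $1$ are *switches*, and a switch $u$ together with a color $c$ is a link.

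Set

$$\theta=0.907,\qquad T=2\theta-\tfrac12=1.314,\qquad \varepsilon=10^{-5},\qquad s=\tfrac{1+3\varepsilon}{2}.$$

A flow is *heavy* if its demand exceeds $\theta$, and *light* otherwise. Its *weight* is $\omega(f)=\min\{\mathrm{dem}(f),\theta\}$. We write $\omega(H)$ for the total weight of a group $H$ in the stage instance. The coloring has two goals.

**(G1)** Every link carries at most one heavy flow and has congestion at most $21/11$.

**(G2)** In every group $H$ of height $i$, the flows of each color weigh $\omega(H)/n\pm O(i^2)$.

We balance weights because the need to separate heavy flows can force their colors along long cycles. Giving all heavy flows the same weight makes such cycles harmless.

Choose the following absolute constants, in this order:

- an integer $K\ge2$ with $(1+2\varepsilon)K^2/(K-1)^2\le1+2.5\varepsilon$;
- $q=10^4$ and $Q=3K^2q^2$;
- a power of two $M=2^\mu\ge10^7(2Q)^6/\varepsilon^2$;
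- $J=\mu Q$ and $\eta=1-(1-1/J)^\mu$, so that $1/(2Q)\le\eta\le1/Q$.

For now, assume the following.

**(A)** The number $n$ is a sufficiently large multiple of $K^2Mq^2$. Each switch has at most $n$ heavy flows and weight at most $(1+2\varepsilon)n$.

We describe five phases in terms of random choices. The analysis fixes these choices so that G2 and the properties P1–P4 below hold. Flows are always sorted in one fixed order of non-increasing demand.

#### 4.1.1 Phase 1: Homes and blocks

Arrange the colors in a $K\times K$ array of equal *cells*. Each source switch $u$ picks a uniform row $a_u$, and each destination switch $v$ picks a uniform column $b_v$. The *home* of a light flow from $u$ to $v$ is the cell $(a_u,b_v)$. Its *away cells* are those outside both row $a_u$ and column $b_v$. A flow uses its home only if a later phase *evicts* it.

Divide each cell into *blocks* of $M$ colors. Each light flow picks a uniform block in its away cells. The heavy flows are divided among all blocks by Lemma 3.1.

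**(P1)** In each block, each switch has at most $M$ heavy flows and weight at most $(1+3\varepsilon)M$.

Phases 2–4 act within each block $\mathcal B$, and their notation refers to that block.

#### 4.1.2 Phase 2: Main and deferred flows

Scan the flows in sorted order. At a switch, let $w_1\ge w_2\ge\cdots$ be the weights of its *main* flows, padded with zeros. A flow becomes main if, after adding it,

$$\sum_{j\ge1}w_{jM+1}\le\theta\tag{1}$$

holds at both of its switches. Otherwise it is *deferred*. Let $W_u$ be the weight of the deferred flows of $u$.

#### 4.1.3 Phase 3: Halving

Repeatedly halving $\mathcal B$ gives a binary tree of *nodes*, whose leaves are single colors. The main flows start at the root and descend in $\mu$ rounds. A round does the following at each current node $A$, with halves $A_0,A_1$.

1. At each switch, sort the main flows located at $A$. Pair the first with the second, the third with the fourth, and so on. Each flow lies in at most one pair on each side, so the pairs join the flows into paths and even cycles, called *chains*.
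2. Along each chain, divide the light flows into consecutive *runs* of $J$, the last possibly shorter. For each run, draw a uniform position in $[J]$ and evict the flow at that position, if there is one. The chains break into *pieces*, each with at most $3J$ light flows.
3. Send the flows of each piece alternately to $A_0$ and $A_1$. A fair coin chooses between the two ways of doing so.

Deferred flows descend fractionally, favoring the half with more room. Let $\nu_u(A,t)$ count the main flows of $u$ with weight above $t$ that arrive at $A$. Define the *base* $B_u$ and the *excess* $X_u(A)$ by

$$\beta_u(t)=\Big\lfloor\frac{\nu_u(\mathcal B,t)}M\Big\rfloor,\qquad B_u=\int_0^\theta\beta_u(t)\,dt=\sum_{j\ge1}w_{jM},$$

$$X_u(A)=\int_\varepsilon^\theta\big(\nu_u(A,t)-|A|\beta_u(t)\big)^+dt.$$

By P1, $B_u\le1+3\varepsilon<T$. The *room* of a deferred flow $f$ from $u$ to $v$ is

$$z_f(A)=|A|-\frac{X_u(A)}{T-B_u}-\frac{X_v(A)}{T-B_v}.$$

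The flow starts with *share* $y_f(\mathcal B)=1$ and is initially *active*. An active flow divides $y_f(A)$ between the halves in proportion to $z_f(A_0)^+$ and $z_f(A_1)^+$. Before step 3 of each round, a few deferred flows are declared *passive*. They divide their shares evenly from then on.

**(P2)** In each block, the passive flows of each switch weigh at most $\varepsilon$.

#### 4.1.4 Phase 4: Coloring the deferred flows

Let $Y_u(c)$ be the sum of $\omega(f)y_f(c)$ over the active flows of $u$. Each deferred flow receives color $c$ with probability $(1-\eta)y_f(c)$, and is evicted with probability $\eta$. These choices are correlated to give the next property.

**(P3)** The deferred flows placed on a link $(u,c)$ in this phase weigh at most $Y_u(c)+s+21\varepsilon$. If $Y_u(c)=0$, they weigh at most $17\varepsilon$.

#### 4.1.5 Phase 5: Coloring the evicted flows

Arrange each cell as $m=n/(K^2q^2)$ squares of size $q\times q$. Each evicted flow picks a uniform *index* in $[m]$.

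**(P4)** The evicted flows of a switch that have the same index weigh at most $13$.

For each switch and index, divide these flows into $q$ parts by always adding the next flow to the lightest part. Each part weighs at most $\theta+13/q$. Number the parts with a uniform cyclic shift. An evicted flow takes the square of its home given by its index, and the color in that square given by its two part numbers.

### 4.2 Analyzing the Algorithm

Theorem 2.1 rests on the following guarantee for one stage.

**Lemma 4.1.** *Suppose that $n$ exceeds a suitable absolute constant, and that each switch of a stage instance has at most $n$ heavy flows and weight at most $(1+\varepsilon)n$. Then a coloring satisfying G1 and G2 can be found in polynomial time.*

**Preliminaries to the proof.** The first two claims use only P1, and hold for every outcome of Phase 3.

**Claim 4.2.** *A deferred flow $f$ from $u$ to $v$ has weight at most $s$, and in particular is light. Moreover,*

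$$z_f(\mathcal B)\ge\frac M{100}+\frac{W_u}{T-B_u}+\frac{W_v}{T-B_v}.$$

*Proof.* Suppose that adding $f$ violates (1) at $u$; the other case is symmetric. Then $f$ would occupy a position $jM+1$, and $j\ge2$ because $\omega(f)\le\theta$. Thus $u$ has more than $2M$ flows of weight at least $\omega(f)$, and P1 gives $\omega(f)\le s$. Also,

$$B_u\ge\sum_{i=1}^{j-1}w_{iM+1}+\omega(f)>\theta.$$

Since $\nu_u(\mathcal B,t)\ge M\beta_u(t)$, the excess $X_u(\mathcal B)$ is at most the main weight of $u$ minus $MB_u$. Hence

$$\frac{X_u(\mathcal B)+W_u}{T-B_u}\le M\,g(B_u),\qquad\text{where } g(B)=\frac{1+3\varepsilon-B}{T-B},$$

and likewise at $v$. The function $g$ is decreasing, so

$$g(B_u)+g(B_v)\le g(\theta)+g(0)<0.2286+0.7611<0.99.\qquad∎$$

**Claim 4.3.** *The shares are well defined. After Phase 3, every link $(u,c)$ satisfies the following.*

1. *It carries at most one heavy flow, and its main flows weigh at most $2\theta$.*
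2. *Every active flow has $y_f(c)\le100/M$.*
3. *If $Y_u(c)>0$, then the main weight of the link plus $Y_u(c)$ is at most $T+\varepsilon$.*

*Proof.* The flows of weight above $t$ form an initial segment of the sorted order, and a pair sends at most one flow to each half. Therefore

$$\nu_u(A_i,t)\le\lceil\nu_u(A,t)/2\rceil,\qquad \nu_u(A_0,t)+\nu_u(A_1,t)\le\nu_u(A,t).\tag{2}$$

The same holds for the number of heavy flows, so at most one reaches each link. Iterating (2) gives $\nu_u(c,t)\le\lceil\nu_u(\mathcal B,t)/M\rceil$. Integrating over $t$ bounds the main weight by $\sum_{j\ge0}w_{jM+1}\le2\theta$. This proves part 1.

Next we show that $X_u(A_0)+X_u(A_1)\le X_u(A)$. Fix $t$, let $\nu,\nu_0,\nu_1$ be the three counts, and put $h=|A|\beta_u(t)/2$, an integer. We need

$$(\nu_0-h)^++(\nu_1-h)^+\le(\nu-2h)^+.$$

If $\nu\le2h$, the left side is zero by (2). Otherwise it is at most $\max\{\nu-2h,\lceil\nu/2\rceil-h\}=\nu-2h$.

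It follows that $z_f(A_0)^++z_f(A_1)^+\ge z_f(A)$. By induction from the root, an active flow can always divide a positive share, and it maintains

$$y_f(A)\le z_f(A)^+/z_f(\mathcal B).$$

Part 2 now follows from Claim 4.2. If $Y_u(c)>0$, then $X_u(c)<T-B_u$, and Claim 4.2 also gives

$$Y_u(c)\le W_u\Big(1-\frac{X_u(c)}{T-B_u}\Big)\frac{T-B_u}{W_u}=T-B_u-X_u(c).$$

Using $\nu_u(c,t)\le\beta_u(t)+1$ for $t<\varepsilon$, the main weight of the link is at most $B_u+\varepsilon+X_u(c)$. Adding the two bounds proves part 3. ∎

The next claim is used in Phase 4. Call two flows adjacent if they share a switch. A random experiment is *local* if each flow has $O(1)$ coins, and its outcome depends only on the data and coins of flows within distance $O(1)$.

**Claim 4.4.** *Suppose that each switch has at most $2M/\varepsilon$ flows, each of weight at most $s$, and let $x_f\in[0,1/2]$. There is a local experiment that selects each flow with probability exactly $x_f$, such that the selected weight at every switch $u$ is always at most*

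$$(1+\varepsilon)\sum_{f\text{ of }u}\omega(f)x_f+s+\varepsilon.$$

*Proof.* Choose a constant integer $h$ with $2^{-h}\cdot2M/\varepsilon\le\varepsilon$. Choose a constant $\kappa<1/3$, the reciprocal of an integer, with $(1-3\kappa)^h(1+\varepsilon)\ge1$. Let $x'_f$ be $(1+\varepsilon)x_f$ rounded up to a multiple of $2^{-h}$. The rounding adds at most $\varepsilon$ to the weighted sum at a switch.

For $j=h,\dots,1$, take the flows whose values are odd multiples of $2^{-j}$ and pair them into chains as in Phase 3. Then do the following.

- Mark each of these flows independently with probability $\kappa$.
- Mark every flow in an unmarked component with more than $2/\kappa^2$ flows.
- Lower each marked value by $2^{-j}$.
- Along each remaining component, alternately raise and lower the values by $2^{-j}$, with a fair coin choosing the signs.

Whenever one member of a pair is raised, the other is lowered. By telescoping in sorted order, the weighted sum at a switch grows by at most $2^{-j}s$. Over all rounds it grows by at most $s$.

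A flow in a long component has $1/\kappa^2$ consecutive unmarked flows on one side. So a flow is marked with probability at most $\kappa+2(1-\kappa)^{1/\kappa^2}\le3\kappa$. Each round therefore retains, in expectation, at least a fraction $1-3\kappa$ of each value.

At the end, $x'_f\in\{0,1\}$ and $\Pr[x'_f=1]\ge x_f$. Select a flow with $x'_f=1$ with probability $x_f/\Pr[x'_f=1]$. All these operations are local. ∎

**Lemma 4.5.** *Under assumption (A), the choices of the algorithm can be made in polynomial time so that P1–P4 and G2 hold.*

*Proof.* We attach to each flow a distribution $P_f$ on the colors and an eviction probability $e_f$. Together they form its *plan*.

- The value $e_f$ is $1$ for an evicted flow, and $0$ for a heavy flow or a flow colored without eviction. It is $1-(1-1/J)^j$ for a light main flow with $j$ eviction draws ahead, and $\eta$ for any other light flow.
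- Initially, $P_f$ is uniform. Once homes are chosen, it spreads mass $e_f$ uniformly over the home, and mass $1-e_f$ uniformly over the current location. The location is first the away cells (all colors, for a heavy flow), then a block, a node, and a color. A deferred flow divides this mass among nodes according to its shares.
- In Phase 5, the distribution of an evicted flow becomes uniform on its square, and then concentrated on its color.

The *load vector* $\Lambda$ has the coordinates

$$\Lambda_{H,c}=\frac1{i(i+1)}\sum_{f\text{ of }H}\omega(f)P_f(c),\qquad \Lambda_u=\sum_{f\text{ of }u}\omega(f)e_f,$$

for each group $H$ of height $i$, color $c$, and switch $u$. Since $\sum_i\frac1{i(i+1)}\le1$, a flow contributes a vector of $\ell_1$-norm at most $4\omega(f)$.

Call a step *fair* if it changes each coordinate of $\Lambda$ by $O(1)$. We carry out the phases in $O(1)$ fair steps, treating all blocks simultaneously. Comparing the first and last values of $\Lambda_{H,c}$ then gives G2.

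*Phase 1.* The choice of homes preserves each plan in expectation. At this point $\Lambda_{H,c}$ depends only on the cell of $c$, so we keep one color per cell. In these coordinates the flows of a switch contribute a vector of norm $O(1)$, because their weight is $O(n)$ and each $P_f(c)$ is $O(1/n)$. Apply Lemma 3.2 first to the rows, averaging over the columns, and then to the columns. The coordinates $\Lambda_u$ do not change.

To choose blocks, give a light flow the vector with entry $\omega(f)/(i(i+1))$ at the pair $(H,\text{chosen block})$, for each of its groups $H$. This vector has norm at most $2$, so Lemma 3.2 leaves an error of at most $4i(i+1)$ in weight. For heavy flows, Lemma 3.1 leaves an error of at most $1$, and at most $M$ heavy flows per switch and block. The step is fair. The weight of a switch in a block is at most $(1+2.5\varepsilon)M+9\le(1+3\varepsilon)M$, which gives P1.

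*Phase 3: evictions.* Each light main flow is evicted with probability exactly $1/J$, so its plan is preserved in expectation. Each run contributes a vector of norm at most $4J$. Lemma 3.2 makes the step fair.

*Phase 3: coins.* Reversing all coins at a node exchanges its halves. Thus every plan is preserved in expectation, whichever flows are passive. We now write $\Lambda$ as a sum of terms for Lemma 3.3.

For each pair or unpaired main flow at a switch $u$, take as a term its contribution to the coordinates on the side of $u$. A flow whose partner was evicted counts as unpaired. Each such term depends on at most one coin. The term of a pair of heavy flows is constant, because the two flows have the same weight and the same groups on that side. Consequently a piece, however long, has at most $6J+2$ nonconstant terms: two for each light flow and one for each end.

For each deferred flow $f$ from $u$ to $v$ and each current node $A$, take as a term the contribution of its shares in $A_0$ and $A_1$. Let $S(u,A)$ consist of the coins that move a main flow of $u$ at $A$ with weight above $\varepsilon$, disregarding pairs of heavy flows at $u$. The term depends only on $S(u,A)\cup S(v,A)$. Each of these sets has at most $2M/\varepsilon$ coins, and each coin lies in at most $6J+2$ of them. So the terms depending on a coin have total norm $O(1)$. Their number may be unbounded, which is why passive flows are needed.

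The *interaction* of two distinct coins at $A$ is the weight of the deferred flows, from $u$ to $v$ say, for which one coin lies in $S(u,A)$ and the other in $S(v,A)$. Each coin has total interaction $O(1)$. Give it a label with three entries.

- The first entry comes from a greedy coloring that distinguishes the coins within each set $S(u,A)$.
- For the second, scan the coins in some order. Give each the value in $[D]$ that minimizes its interaction with earlier coins of that value.
- For the third, do the same in the reverse order.

Each coin then has interaction $O(1)/D$ with the other coins of its label, where the implied constant does not depend on $D$.

Declare passive every deferred flow with a term that depends on two coins of the same label. One of these coins lies in $S(u,A)$ and the other in $S(v,A)$. Summing over the $O(1)$ coins in the sets of a switch in a block, its newly passive flows weigh $O(1)/D$. A sufficiently large constant $D$ makes this at most $\varepsilon/\mu$, which gives P2. The terms of passive flows are constant, so Lemma 3.3 applies and the step is fair.

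*Phase 4: flows of weight above $\varepsilon$.* These flows are active by P2, and a switch has at most $2M/\varepsilon$ of them in a block. Number the colors of the block $1,\dots,M$, and put

$$p_f(c)=(1-\eta/2)\,y_f(c),\qquad \rho_f(c)=1-\sum_{c'<c}p_f(c')\ge\eta/2.$$

For $c=1,\dots,M$, run Claim 4.4 with $x_f(c)=p_f(c)/\rho_f(c)$ for the flows not yet selected, and $x_f(c)=0$ for the others. By Claim 4.3, $x_f(c)\le200/(\eta M)\le1/2$. By induction, $f$ is unselected before color $c$ with probability $\rho_f(c)$, and is selected for $c$ with probability $p_f(c)$.

Fix a link $(u,c)$. For $j\le c$, let

$$V_j=\sum_{f\text{ of }u}\omega(f)\,p_f(c)\,\frac{\mathbf 1[f\text{ is unselected before }j]}{\rho_f(j)},$$

where the sum runs over the flows now being treated. Then $V_c=\sum\omega(f)x_f(c)$, while $V_1$ is at most the part of $Y_u(c)$ due to these flows. Moreover,

$$V_{j+1}-V_j=\sum_{f\text{ of }u}\frac{\omega(f)\,p_f(c)}{\rho_f(j+1)}\Big(x_f(j)-\mathbf 1[f\text{ is selected for }j]\Big),$$

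so $(V_j)$ is a martingale.

Claim 4.3 gives $Y_u(j)<3/2$. Hence $\sum\omega(f)x_f(j)\le3/\eta$, and the weight selected at $u$ for $j$ is at most $4/\eta$. Each increment is therefore at most $800/(\eta^2M)$ in absolute value.

Call the link *bad* if $V_c>V_1+\varepsilon$. By Chebyshev's inequality and the choice of $M$,

$$\Pr[(u,c)\text{ is bad}]\le\frac{800^2}{\eta^4\varepsilon^2M}\le\frac{\eta^2}8.$$

Cancel the selection of a flow for $c$ if either of its two links is bad. Badness is determined before color $c$ is sampled, and $x_f(c)\le2p_f(c)/\eta$. Thus $f$ keeps color $c$ with probability at least

$$p_f(c)-\frac{2p_f(c)}\eta\cdot\frac{\eta^2}4=(1-\eta/2)^2y_f(c)\ge(1-\eta)y_f(c).$$

With one more coin per flow and color, cancel further selections so that this probability is exactly $(1-\eta)y_f(c)$. Evict the flows left without a color.

In every outcome, the weight placed on $(u,c)$ is at most $(1+\varepsilon)(V_1+\varepsilon)+s+\varepsilon\le V_1+s+4\varepsilon$. It is zero if $Y_u(c)=0$.

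The experiment preserves plans in expectation, and consists of $O(1)$ local steps in a graph of bounded degree. Where the bias of a coin depends on earlier outcomes, use a separate coin for each of the $O(1)$ local histories. Each flow then depends on $O(1)$ coins, and each coin affects $O(1)$ flows. All probabilities can be computed by enumeration, and Lemma 3.3 makes the step fair.

*Phase 4: flows of weight at most $\varepsilon$.* Let these flows choose independently, and apply Lemma 3.2 with $b=4\varepsilon$. Every coordinate of $\Lambda$ changes by at most $8\varepsilon$.

If $u$ has light flows in the block of $c$, then $c$ lies in the home of no flow of $u$. The new contribution to $2\Lambda_{u,c}$ is therefore exactly the weight placed on the link. By P2, it exceeds the remaining part of $Y_u(c)$ by at most $\varepsilon+16\varepsilon$. Together with the previous bound, this proves P3.

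*Phase 5.* Initially $\Lambda_u\le2\eta n$. Since all steps so far were fair and $n$ is large, the evicted flows of $u$ weigh at most $3\eta n\le m$. The expected weight per index is thus at most $1$.

Apply Lemma 3.2 to $\Lambda$, extended by a coordinate for the weight of each switch and index. The vectors have norm at most $6$, which gives fairness and P4.

Finally, the two shifts make the color of each flow uniform in its square. Fix the source shifts by Lemma 3.2, averaging over the destination shifts, and then fix the destination shifts. By P4, the vectors have norm $O(1)$. ∎

**Proof of Lemma 4.1.** First assume (A). Lemma 4.5 gives G2, and Claim 4.3 gives at most one heavy flow per link. Consider a link $(u,c)$ of a source switch; destination switches are symmetric.

- *Case 1: $c$ lies in row $a_u$.* The light flows on the link are all evicted, and belong to one part from Phase 5. The congestion is at most $1+\theta+13/q=1.9083<21/11$.
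- *Case 2: $c$ lies outside row $a_u$.* The link carries no evicted flow. By Claim 4.3 and P3, its weight is at most $2\theta+17\varepsilon$ if $Y_u(c)=0$. Otherwise it is at most $T+s+22\varepsilon\le2\theta+24\varepsilon$. Demand exceeds weight by at most $1-\theta$, so the congestion is at most $1+\theta+24\varepsilon<21/11$.

For general $n$, write $n=n'+r$, where $n'$ is a multiple of $K^2Mq^2$ and $0\le r<K^2Mq^2$. Since $n$ is large, $(1+\varepsilon)n\le(1+2\varepsilon)n'$.

Select a subset of the flows that has a fraction $n'/n$ of the weight of each group, up to $O(i^2)$. As in Phase 1, use Lemma 3.1 for the heavy flows and Lemma 3.2 for the light ones. Each switch has at most $n'$ heavy flows in the subset and at most $r$ outside it.

The subset satisfies (A) with $n'$ colors. Color it, and keep only $r$ color classes. Each kept class has weight $\omega(H)/n\pm O(i^2)$ in $H$.

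The flows not kept, including those outside the subset, have weight $(n'/n)\,\omega(H)\pm O(i^2)$ in $H$. At most $r+(n'-r)=n'$ of them are heavy at each switch. They also satisfy (A), and we color them with $n'$ new colors. ∎

**Proof of Theorem 2.1.** Write the error in G2 as $E\,i(i+1)$, with $E$ an absolute constant. Take $n_0\ge28E/\varepsilon$ and large enough for Lemma 4.1. We show by induction on $\ell$ that every stage instance satisfies the hypotheses of that lemma.

After scaling by $L$, we have $\lambda\le1$, $d\le1$, and $d'\le1/2$. For $\ell=1$, the last bound gives at most $n_1$ heavy flows per switch. For $\ell>1$, the flows of a switch come from $n_\ell$ links of the previous level, and each link carries at most one heavy flow by G1.

A group of level $\ell$ starts with weight at most $N_\ell$. The choice of letter $j<\ell$ divides its weight by $n_j$ and adds at most $E\,i(i+1)$, where $i=\ell-j+1$. This error is then divided by $i-2$ further radices. A switch of level $\ell$ therefore has weight at most

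$$n_\ell+E\sum_{i\ge2}\frac{i(i+1)}{2^{i-2}}=n_\ell+28E\le(1+\varepsilon)n_\ell.$$

So G1 holds at every level. Undoing the scaling gives congestion at most $\frac{21}{11}L\le\frac{21}{11}\min\{OPT,1\}$. ∎

## 5 Arbitrary Radices: Constant Congestion

**Proof of Theorem 2.2.** We compute two routings and return the better one.

**The first routing.** For $j\ge0$, let class $j$ consist of the flows with demand in $(d/2^{j+1},\,d/2^j]$. To choose letter $\ell$, take the flows with a given class and prefix, and partition them into $n_\ell$ parts by Lemma 3.1. Use the groups of all levels as the two laminar families.

Let $G$ have level $\ell$ and contain $m_j$ flows of class $j$. Each of the first $\ell$ letters divides these flows as evenly as possible, so a link $(G,\pi)$ carries at most $\lceil m_j/N_\ell\rceil$ of them. Its congestion is at most

$$\sum_{j\ge0}\frac d{2^j}\Big(\frac{m_j}{N_\ell}+1\Big)\le\frac2{N_\ell}\sum_{f\text{ of }G}\mathrm{dem}(f)+2d\le2\lambda+2d.$$

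**The second routing.** To choose letter $j$, let each flow pick it uniformly. For each of its groups $G$ of level $j+i-1$, where $i\ge1$, give the flow the entry $\mathrm{dem}(f)/(i(i+1))$ at the pair consisting of $G$ and its new prefix. These vectors have norm at most $2d$. Lemma 3.2 therefore fixes the letters with an error of at most $4d\,i(i+1)$ in the demand of $G$ on each prefix.

Before reaching the links of $G$, this error is divided by $i-1$ further radices. Every link thus has congestion at most

$$\lambda+4d\sum_{i\ge1}\frac{i(i+1)}{2^{i-1}}=\lambda+64d.$$

The last statement of the theorem follows from $\lambda,d\le\min\{OPT,1\}$. ∎

## 6 Lower Bounds on Recursive Routing

The recursive Melen–Turner algorithm also chooses one letter at a time. At each switch, it sorts the flows by non-increasing demand and cuts the list into batches of $n$. It then uses any bipartite edge coloring that gives distinct letters to the flows of each batch.

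**Proof of Theorem 2.3.**

**Designing the flows.** Every source sends only to the destination in the same position. We define a pattern for groups of each level.

- In pattern $0$, a server sends one flow of demand $1$.
- In pattern $\ell$, the first $n-1$ subgroups have pattern $\ell-1$. In the last subgroup, every server sends $\ell+1$ flows of demand $1/(\ell+1)$.

Give pattern $k$ to one group of level $k$.

Route the flows of each server on the word whose $\ell$-th letter is the position of its level-$(\ell-1)$ group within its level-$\ell$ group. Every link then carries the flows of at most one server, so $OPT=1$.

**Calculating the congestion.** Consider the execution that breaks ties in one fixed order and gives letter $j$ to the $j$-th flow of every batch. It is valid because corresponding source and destination switches see the same list. In a subgroup whose servers all send $\ell+1$ equal flows, every link carries $\ell+1$ flows.

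We claim that if $G$ has pattern $\ell$, then the link $(G,1\cdots1)$ carries flows of demands $1,\frac12,\dots,\frac1{\ell+1}$. This holds for the server link when $\ell=0$.

For $\ell\ge1$, the list at the switch feeding this link has, by induction, $n-1$ flows of demand $1/j$ for each $j\le\ell$. They are followed by $\ell+1$ flows of demand $1/(\ell+1)$, for a total of $n\ell+1$. Letter $1$ goes to the positions $(j-1)n+1$ for $j\le\ell+1$.

For $j\le\ell\le n-1$, we have $(j-1)(n-1)<(j-1)n+1\le j(n-1)$, so that position holds a flow of demand $1/j$. The last position holds a flow of demand $1/(\ell+1)$. The claim follows, and $\ell=k$ gives the theorem. ∎

## 7 Related Work

**Congestion in Clos networks.** The closest work is [FAS+25], whose model we extend. Phase 2 adapts its rule for admitting flows to the Melen–Turner routing. Claim 4.2 builds on its observation that a switch that refuses a flow has a large load on all its links. Its greedy phase does not control how load is divided among the inner networks, and we replace that phase with shares. For three stages, its bound of $9/5$ is better than ours and holds for every radix.

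Melen and Turner [MT89] treat many stages, in the language of the speedup needed for multirate rearrangeability. In those terms, Theorem 2.2 says that speedup $4$ suffices for Beneš networks of every size. Chiesa, Kindler, and Schapira [CKS17] give constant-factor approximations for folded Clos networks with a small number of tiers.

**Weighted balancing.** The bound $\lambda+64d$ resembles the additive guarantee of Dinitz, Garg, and Goemans [DGG99], which requires a single source. Grouping demands by powers of two is familiar from that setting [Sku02]. Bérczi, Liu, Reis, and Tarnawski [BLRT26] prove a weighted balancing theorem for one matroid, and note that alternating cycles obstruct its analogue for two. The evictions in Phase 3 address the same obstruction.

**Origin of the techniques.** Halving along chains goes back to Euler partitions [Gab76]. Cutting alternating paths to control linear functions appears in [AFK02, CVZ11]. Claim 4.4 is a randomized, weighted form of local bit-by-bit rounding [Fis17], and the color-by-color sampling is in the spirit of semi-random edge coloring [Kah00].

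Lemma 3.3 combines Beck–Fiala rounding with conditional expectations over color classes, as used in [GHK18]. The two-pass labels and the two-coordinate colors of Phase 5 come from defective coloring [BEK14, Kuh09].

## 8 Discussion and Open Questions

The worst-case congestion of a Clos network is at most $4$ at every depth, and at most $21/11$ once all radices are sufficiently large. The same worst-case bounds hold for full-duplex fat-trees in which local flows turn back early, since those flows use a subset of the links charged to them here. The lower bound of $3/2$ from [FAS+25] also holds at every depth, provided there are at least $n_1+1$ level-1 groups on each side, because the first letters of any routing form a three-stage routing.

Our value of $n_0$ is far beyond the radix of real switches. The main open question is whether congestion below $2$ is possible for all radices, and in particular for Beneš networks. We also do not know whether depth raises the worst case at all, as we have no multistage instance with $OPT>3/2$. Finally, our algorithms consult the groups of all later levels when routing a stage. Theorem 2.3 concerns one algorithm that ignores them, and it remains open whether every such algorithm has unbounded congestion.
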